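# Three comparisons separate the six perspectives of confirmation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confirmation measure evaluates a rule by comparing two probabilities, and the choice of these probabilities is called a perspective. A theorem of Greco, Słowiński and Szczęch says that no measure is strictly monotonic in two of their six perspectives. We prove it for all fifteen pairs of perspectives at once, by three comparisons of datasets with four objects. As in the original definitions, contingency tables may have empty cells, and monotonicity is required on the closed unit square. The proof uses six tables and no auxiliary result. We show that, among tables with positive row and column sums, five never suffice. We also give short proofs that the perspectives are closed under the symmetry transformations, and determine which symmetries a strictly monotonic measure can have.

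**Keywords:** Rule interestingness measures, Bayesian confirmation, Monotonicity, Symmetry properties

## 1. Introduction

Evidence confirms a hypothesis when it makes the hypothesis more credible. A wet pavement, for example, confirms that it has rained. One may justify this by saying that rain is more probable given a wet pavement than given a dry one, or that a wet pavement is more probable after rain than in general. Such justifications agree on whether confirmation occurs (see [8] for a recent collection of proofs of one such equivalence). The measures built on them, however, may rank the same rules differently [4], and they obey different likelihood principles [3]. This matters in data mining, where the ranking decides which rules reach the user [5].

Greco, Słowiński and Szczęch [7] organized these measures by six perspectives of confirmation. Their central result is that a measure strictly monotonic in one perspective is strictly monotonic in no other. It is stated for four perspectives in their Theorem 1 and extended to the other two in their Theorem 8.

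In this article, we prove both statements together. The idea is to look at rules whose premise is equivalent to the conclusion, or to its negation. All conditional probabilities are then 0 or 1, so the response of a measure to a change in the data can be read off from the definition. Two such changes distinguish all pairs of perspectives except one, and a third change distinguishes that pair.

Comparing two scenarios is the method used for particular measures in [7, Section 3.2], and testing measures on cases of entailment is standard [1], [2]. Our first comparison is a version of an example from [5], repeated in [7, Section 4.1], where it serves to study a different property. Our contribution is the choice of three comparisons that settle the whole theorem, and the proof that this choice is of minimum size.

The original proofs are in an on-line supplement to [7] that was not available to us, and we know of no later proof. We therefore make no line-by-line comparison. Our claim of simplicity rests on the proof itself and on a lower bound that applies to every proof by explicit tables with positive row and column sums.

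Section 2 gives the definitions. Section 3 contains the main theorem with its complete proof, followed by the lower bound. Section 4 treats symmetry properties, and Section 5 concludes. The proofs of the complementary results, none of which is needed for the main theorem, are in the Appendix.

## 2. Preliminaries about rules, perspectives and monotonicity

A rule $E\to H$ on a set of objects $U$ is described by the four non-negative counts in Table 1.

Table 1. Contingency table $(a,b,c,d)$

| | $H$ | $\neg H$ |
|---|---|---|
| $E$ | $a$ | $c$ |
| $\neg E$ | $b$ | $d$ |

Throughout, a *table* has positive row and column sums, so that all probabilities below are defined. Single cells may be zero. A *measure* $m(H,E)$ is a real function of the table. Any values it takes when a row or column is empty play no role in the main theorem.

The relevant probabilities form two triples:

$$\Pr(H|E)=\frac{a}{a+c},\qquad \Pr(H)=\frac{a+b}{|U|},\qquad \Pr(H|\neg E)=\frac{b}{b+d},\tag{1}$$

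$$\Pr(E|H)=\frac{a}{a+b},\qquad \Pr(E)=\frac{a+c}{|U|},\qquad \Pr(E|\neg H)=\frac{c}{c+d}.\tag{2}$$

A *perspective* selects two members $x,y$ of one triple and expresses confirmation as $x>y$ (Table 2).

Table 2. The six perspectives

| Perspective | $x$ | $y$ |
|---|---|---|
| Bayesian (B) | $\Pr(H\mid E)$ | $\Pr(H)$ |
| likelihoodist (L) | $\Pr(E\mid H)$ | $\Pr(E)$ |
| converse Bayesian (CB) | $\Pr(H)$ | $\Pr(H\mid\neg E)$ |
| converse likelihoodist (CL) | $\Pr(E)$ | $\Pr(E\mid\neg H)$ |
| strong Bayesian (SB) | $\Pr(H\mid E)$ | $\Pr(H\mid\neg E)$ |
| strong likelihoodist (SL) | $\Pr(E\mid H)$ | $\Pr(E\mid\neg H)$ |

**Definition 1** ([7]). A measure $m$ is *monotonic* in a perspective if $m=f(x,y)$ for some $f:[0,1]^2\to\mathbb R$ that is non-decreasing in $x$, non-increasing in $y$, and zero when $x=y$. It is *strictly monotonic* if $f$ can be taken strictly increasing in $x$ and strictly decreasing in $y$.

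For CB and CL, the measure is written in [7] as $-f(y,x)$. This is equivalent, since $-f(y,x)$ meets the conditions of Definition 1 exactly when $f(x,y)$ does.

## 3. Mutual exclusiveness of the six perspectives

### 3.1. Three comparisons of scenarios

Consider the three pairs of scenarios in Table 3. In each pair, one of four objects moves to another cell. In pair I the premise is equivalent to $H$, and in pair II it is equivalent to $\neg H$.

Table 3. The three comparisons (an entry without an arrow does not change)

| | I | II | III |
|---|---|---|---|
| first table | $(1,0,0,3)$ | $(0,1,3,0)$ | $(1,1,0,2)$ |
| second table | $(2,0,0,2)$ | $(0,2,2,0)$ | $(2,1,0,1)$ |
| $\Pr(H\mid E)$ | $1$ | $0$ | $1$ |
| $\Pr(H)$ | $1/4\nearrow 1/2$ | $1/4\nearrow 1/2$ | not needed |
| $\Pr(H\mid\neg E)$ | $0$ | $1$ | $1/3\nearrow 1/2$ |
| $\Pr(E\mid H)$ | $1$ | $0$ | $1/2\nearrow 2/3$ |
| $\Pr(E)$ | $1/4\nearrow 1/2$ | $3/4\searrow 1/2$ | not needed |
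| $\Pr(E\mid\neg H)$ | $0$ | $1$ | $0$ |

**Theorem 1** (Theorems 1 and 8 of [7]). No measure is strictly monotonic in two of the six perspectives. ♦

**Proof.** A strictly monotonic measure rises if only $x$ rises, falls if only $y$ rises, and is unchanged if neither moves. By Table 3, its change from the first table to the second therefore has the following sign.

| | B | L | CB | CL | SB | SL |
|---|---|---|---|---|---|---|
| I | $-$ | $-$ | $+$ | $+$ | $0$ | $0$ |
| II | $-$ | $+$ | $+$ | $-$ | $0$ | $0$ |
| III | | | | | $-$ | $+$ |

Any two columns prescribe different signs in some row, so no measure can follow both. ∎

The proof does not use the condition $f(x,x)=0$. It also shows that any two measures strictly monotonic in different perspectives disagree on the ranking of one of these three fixed pairs.

### 3.2. Minimality of the six tables

Call a set of tables *separating* if no real function on that set has strictly monotonic representations, in the sense of Definition 1, in two different perspectives. Any proof of Theorem 1 that evaluates the measure only on a fixed list of tables must use a separating list. We have just shown that the six tables of Table 3 form one.

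The obstacles to a shorter list are the five known measures in Table 4. The measures $m_a,m_c$ are the two branches of the measure $Z$ of [1], the measures $m_b,m_d$ are the two branches of the measure $A$ of [6], and $Q$ is Yule's coefficient [10]. Each can be written in two perspectives, as substitution of (1) and (2) shows.

Table 4. Measures shared by two perspectives

| Measure | First representation | Second representation |
|---|---|---|
| $m_a=\dfrac{ad-bc}{(a+b)(a+c)}$ | B: $\dfrac xy-1$ | L: $\dfrac xy-1$ |
| $m_b=\dfrac{ad-bc}{(a+b)(b+d)}$ | CB: $1-\dfrac yx$ | L: $1-\dfrac{1-x}{1-y}$ |
| $m_c=\dfrac{ad-bc}{(a+c)(c+d)}$ | B: $1-\dfrac{1-x}{1-y}$ | CL: $1-\dfrac yx$ |
| $m_d=\dfrac{ad-bc}{(b+d)(c+d)}$ | CB: $\dfrac{1-y}{1-x}-1$ | CL: $\dfrac{1-y}{1-x}-1$ |
| $Q=\dfrac{ad-bc}{ad+bc}$ | SB: $\dfrac{x-y}{x+y-2xy}$ | SL: $\dfrac{x-y}{x+y-2xy}$ |

On the open square $(0,1)^2$, all these functions are strictly increasing in $x$ and strictly decreasing in $y$. For the last row, write $Q=(\omega-1)/(\omega+1)$ with $\omega=x(1-y)/((1-x)y)$. Theorem 1 would thus be false if Definition 1 were restricted to the open square and to tables without empty cells. The same measures give the lower bound.

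**Theorem 2.** A finite separating set of tables (with positive row and column sums) contains, for each cell, at least two tables in which that cell is zero. It contains at least six tables in all. ♦

In particular, two comparisons of such tables can never replace our three.

## 4. Symmetry properties

The seven symmetry transformations of [1], [2] send a measure $m$ to the measures $m^X$ in Table 5. The measure *has symmetry* $X$ if $m^X=m$. Together with the identity, the transformations form a group of order eight; for the group-theoretic view of these symmetries, see [9].

Table 5. The transformations and their action on perspectives, in cycle notation

| $X$ | $m^X(H,E)$ | Permutation of perspectives |
|---|---|---|
| ES | $-m(H,\neg E)$ | (B CB) |
| HS | $-m(\neg H,E)$ | (L CL) |
| EHS | $m(\neg H,\neg E)$ | (B CB)(L CL) |
| IS | $m(E,H)$ | (B L)(CB CL)(SB SL) |
| EIS | $-m(\neg E,H)$ | (B L CB CL)(SB SL) |
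| HIS | $-m(E,\neg H)$ | (B CL CB L)(SB SL) |
| EHIS | $m(\neg E,\neg H)$ | (B CL)(L CB)(SB SL) |

If B, L, CB, CL are placed at consecutive corners of a square, with SB and SL as its diagonals, these permutations are the symmetries of that square. The next statement is the exhaustiveness result of [7, Lemma 1].

**Theorem 3.** If $m$ is monotonic, or strictly monotonic, in a perspective $P$, then $m^X$ has the same property in the perspective $X(P)$ given by Table 5. ♦

**Corollary 1.** A measure strictly monotonic in $P$ and having symmetry $X$ exists if and only if $X(P)=P$. The possible symmetries are thus HS for B and CB; ES for L and CL; and ES, HS and EHS for SB and SL. ♦

Theorems 6, 7, 9 and 10 of [7] also assert that certain strictly monotonic measures have symmetries involving inversion, such as IS. Corollary 1 shows that this requires a weaker meaning of strictness than Theorem 1 does. Indeed, the example $(x-y)/(x+y)$ given there is constant for $x=0$, $y>0$. All four theorems hold once empty cells are excluded, in the following form.

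**Theorem 4.** Consider only tables without empty cells, and replace $[0,1]^2$ by $(0,1)^2$ in Definition 1. Then:

1. a measure strictly monotonic in $P\in\{\mathrm{B,L,CB,CL}\}$ has at most one symmetry, which must be IS, EHIS, or the transformation fixing $P$;
2. for each such $P$, all three possibilities occur, and so does the absence of any symmetry;
3. $Q$ is strictly monotonic in SB and in SL, and has all seven symmetries. ♦

## 5. Conclusions

The perspective of a strictly monotonic measure can be identified from the way it ranks three fixed pairs of four-object datasets. This proves the exclusiveness theorem of [7] in full, with the least possible number of tables having positive row and column sums. Empty cells are essential to the theorem. Without them, familiar measures belong to two perspectives, and further symmetries become possible. Statements about strict monotonicity should therefore say whether such tables are admitted.

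## Appendix. Proofs of the complementary results

Write $(x,y)\preceq(x',y')$ if $x\le x'$ and $y\ge y'$, and use $\prec$ if the points are also distinct. Call a function $g$ *increasing* if $p\prec q$ implies $g(p)<g(q)$. The strict case of Definition 1 asks for an increasing function on $[0,1]^2$ that vanishes on the diagonal.

**Lemma 1.** Let $K\subset[0,1]^2$ be finite, and let $g:K\to\mathbb R$ be increasing and have the sign of $x-y$. Then $g$ extends to an increasing function on $[0,1]^2$ that vanishes on the diagonal. ♦

**Proof.** For small $\varepsilon>0$, the function $h=g-\varepsilon(x-y)$ on $K$ still satisfies both hypotheses. Let $K'$ be the union of $K$ and the diagonal, and put $h=0$ on the diagonal. By the sign condition, $h$ is well defined and non-decreasing for $\preceq$ on $K'$. It takes finitely many values.

For $q\in[0,1]^2$, let $\bar h(q)$ be the largest $h(p)$ with $p\in K'$ and $p\preceq q$, or $\min h$ if there is no such $p$. Then $\bar h$ is non-decreasing and agrees with $h$ on $K'$. The function $\bar h+\varepsilon(x-y)$ is the required extension. ∎

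**Proof of Theorem 2.** Let $\mathcal T$ be a finite separating set, and fix a cell $z$. Each representation of $m_z$ in Table 4 has the sign of $x-y$ and contains one fraction. Its denominator is a marginal probability, hence positive, and its numerator vanishes exactly when $z=0$. The representation therefore increases from $p$ to $q\succ p$ unless both points come from tables with $z=0$. If $\mathcal T$ had at most one such table, Lemma 1 would make $m_z$ strictly monotonic on $\mathcal T$ in two perspectives. This proves the first claim.

Next, let $Q^*=2Q$ on tables with two empty cells, and $Q^*=Q$ on all other tables. In both SB and SL, the four sides of the unit square correspond to the vanishing of the four cells, and the corners $(0,0)$ and $(1,1)$ do not occur. As a function of $(x,y)$, the measure $Q^*$ has the sign of $x-y$, and:

- on the open square it is increasing, with values in $(-1,1)$;
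- it equals $1$ on the open sides $x=1$ and $y=0$, and $2$ at the corner $(1,0)$;
- it equals $-1$ on the open sides $x=0$ and $y=1$, and $-2$ at the corner $(0,1)$.

Suppose $p\prec q$. Then $p\ne(1,0)$ and $q\ne(0,1)$. If $Q^*(p)=1$, then $q$ lies on the same open side as $p$ or equals $(1,0)$. If $Q^*(q)=-1$, then $p$ lies on the same open side as $q$ or equals $(0,1)$. Hence $Q^*(p)<Q^*(q)$ unless both points lie on one open side. By Lemma 1, $\mathcal T$ must contain two tables whose only zero is in one and the same cell.

Take the row that does not contain this cell. By the first claim, each of its two cells vanishes in at least two tables of $\mathcal T$, and the two cells never vanish together. This gives four further tables. ∎

**Proof of Theorem 3.** Let $m=f(x,y)$. The functions

$$f_1(x,y)=-f(y,x),\qquad f_2(x,y)=-f(1-x,1-y)$$

satisfy the same conditions of Definition 1 as $f$, strict or not.

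Exchanging $E$ and $H$ exchanges the triples (1) and (2). This gives the row IS of Table 5, with the same $f$.

Negating $E$ reverses the order of (1) and replaces each member $t$ of (2) by $1-t$. This gives the row ES, with $f_1$ for the perspectives drawn from (1) and $f_2$ for those drawn from (2). Negating $H$ does the same with the roles of the triples exchanged, which gives the row HS.

The remaining rows are compositions. EHS is ES followed by HS, while EIS, HIS and EHIS are, respectively, HS, ES and EHS followed by IS. ∎

**Proof of Corollary 1.** If $m=m^X$ is strictly monotonic in $P$, then it is strictly monotonic in $X(P)$ by Theorem 3, and so $X(P)=P$ by Theorem 1.

Conversely, let $D_P$ be the measure $x-y$ in the perspective $P$. For $f=x-y$ we have $f_1=f_2=f$, so $(D_P)^X=D_{X(P)}$. Thus $D_P$ has every symmetry that fixes $P$. ∎

**Proof of Theorem 4.** The proof of Theorem 3 applies unchanged on the restricted domain.

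(1) Passing from $(2,1,1,2)$ to $(4,1,2,2)$ keeps $\Pr(H|E)=2/3$ and $\Pr(H|\neg E)=1/3$, and raises $\Pr(H)$ from $1/2$ to $5/9$. A measure strictly monotonic in B falls, and one strictly monotonic in CB rises, so these perspectives still exclude each other. Exchanging $E$ and $H$ shows the same for L and CL.

By Theorem 3, no symmetry of $m$ can therefore send $P$ to the opposite corner of the square of perspectives. The group of transformations fixing $m$ thus contains no half-turn, and hence no quarter-turn. It contains at most one reflection, because two distinct reflections compose to a non-trivial rotation. The reflections that do not send $P$ to the opposite corner are IS, EHIS and the one fixing $P$.

(2) IS exchanges $b$ and $c$, so it fixes $m_a$ and $m_d$. EHIS exchanges $a$ and $d$, so it fixes $m_b$ and $m_c$. By Table 4, each of the four perspectives has a strictly monotonic measure of each kind. The measure $D_P$ has the symmetry that fixes $P$.

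Finally, $e^{D_P}-1$ is strictly monotonic in $P$ and has no symmetry. If it had IS or EHIS, so would $D_P$, contrary to (1). The symmetry fixing $P$ would require $e^{-t}-1=1-e^{t}$ for every value $t$ of $D_P$, which fails for $t\ne0$.

(3) Strict monotonicity of $Q$ was shown in Section 3.2. Transposing a table preserves $ad$ and $bc$, while exchanging its rows or its columns swaps them. Hence $Q$ has IS, ES and HS, and therefore all their compositions. ∎
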